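# Shortlists versus Memory in the Submodular Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-order streaming algorithm may evict items from its buffer, whereas a secretary algorithm never removes an item from its shortlist. We ask how long a shortlist must be to match a given algorithm with a buffer of $m$ items. A size exponential in a power of $m$ is necessary and sufficient, whatever the input length $n$.

First, for cardinality constraints, we give monotone submodular instances on which a buffer of $O(\log^5 n)$ items finds the optimum, while a shortlist needs $n^{\Omega(1)}$ items. Next, for matroid constraints, we give instances on which a buffer of $m$ items finds the optimum, while every shortlist of size $\mathrm{poly}(m,\log n)$ loses a constant fraction of it. Finally, we convert every streaming algorithm with buffer $m$ into a shortlist algorithm of size $(1/\epsilon)^{m+2}$, losing $3\epsilon$ in the competitive ratio. The conversion works for every nonnegative submodular function and every down-closed constraint.

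## 1 Introduction

The *secretary problem* models hiring when candidates appear in random order and a rejected candidate cannot be recalled. In its submodular version [4, 9], several candidates are hired and a submodular function measures the value of the team.

Agrawal, Shadravan and Stein [3] let the algorithm collect a *shortlist* and choose the team from it at the end. For teams of size $k$, they obtain ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $O_\epsilon(k)$. Shadravan [14] makes the dependence on $1/\epsilon$ polynomial and treats matroid and $p$-matchoid constraints.

Both papers also implement their algorithms in the *random-order streaming model*, where items are kept in a small buffer and may later be evicted. Both note that there is no direct translation between the models. Yet in all three settings of [14], the shortlist exceeds the buffer by a factor of only $O(\log(1/\epsilon))$.

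**The price of a shortlist.** We ask whether this reflects a general rule. Can every streaming algorithm be matched by a shortlist that is not much larger than its buffer? It is not even clear that a size independent of $n$ suffices, since the buffer may change in every round.

### 1.1 Problem definition

A set $U$ of $n$ items arrives in uniformly random order $x_1,\dots,x_n$. There is a submodular function $f:2^U\to\mathbb R_{\ge0}$ and a nonempty down-closed family $\mathcal I$ of feasible sets. Write
$$v(X)=\max\{f(S):S\subseteq X,\ S\in\mathcal I\},\qquad \mathrm{OPT}=v(U).$$
An algorithm knows the length of its input. It sees the labels of the items that have arrived and may query $f$ and $\mathcal I$ on them. We do not restrict its computation or the information it remembers.

A *streaming algorithm with buffer $m$* maintains sets $M_0=\emptyset$ and $M_t\subseteq M_{t-1}+x_t$ with $|M_t|\le m$. Its value is $\mathbb E[v(M_n)]$. A *shortlist algorithm* must also satisfy $M_{t-1}\subseteq M_t$, and we denote its final set by $R$.

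For $h\le n$, let $\mathrm{val}_h(\mathcal A)$ be the value of algorithm $\mathcal A$ when its entire input is $x_1,\dots,x_h$.

### 1.2 Related Work

Liu, Rubinstein, Vondrák and Zhao [11] reduce the buffer for cardinality constraints to $O(k/\epsilon)$ and observe that their algorithms also work with shortlists. More recent streaming algorithms for matroids and $p$-systems appear in [2, 5]. Abdi et al. [1] reach $1-1/e-o(1)$ for large $k$ without a shortlist. To our knowledge, all earlier transfers between the two models concern particular algorithms.

No shortlist of size $o(n)$ has worst-case ratio above $7/8+o(1)$ [3]. That bound compares shortlists with the offline optimum. We know of no earlier bound showing that a small buffer can beat a much larger shortlist. A gap in the opposite direction follows from known instances [11, 13]; see Remark 2.

Our lower bounds borrow from hash-tree proofs of work [6, 12]. The streaming algorithm in Section 3 uses the on-the-fly sampling of Döttling, Lai and Malavolta [7]. Our contribution there is to make a random stream act as a random oracle whose calls must be paid for with shortlist space.

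Our conversion conditions on the set of arrived items, as in [10]. It reproduces the law of an auxiliary process online, as [1] does for specific processes.

### 1.3 Our Results

**Theorem 1.** *For infinitely many $n$ there is a distribution over instances with $n$ items, a monotone submodular function and a cardinality constraint $k=O(\log^4 n)$, such that:*

*(a) A streaming algorithm with buffer $O(\log^5 n)$ finds an optimal solution within $n/2$ rounds, with probability $1-n^{-\Omega(1)}$.*

*(b) Every shortlist algorithm of size $n^{1/31}$ has $v(R)\le(1-\frac1{2k})\mathrm{OPT}$ with probability $1-n^{-\Omega(1)}$.*

Under a matroid constraint, a superpolynomial gap remains even when a constant loss is allowed.

**Theorem 2.** *Fix $\gamma\in(0,1/8)$. For infinitely many $k$ there is a distribution over instances with $n\le2^{\mathrm{poly}(k)}$ items, a monotone submodular function and a partition matroid of rank at most $k$, such that:*

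*(a) A streaming algorithm with buffer $\mathrm{poly}(k)$ finds an optimal solution within $n/2$ rounds, with probability $1-o(1)$.*

*(b) For some $L=k^{\Omega(\gamma\log k/\log\log k)}$, every shortlist algorithm of size $L$ has $v(R)\le(\frac78+\gamma)\mathrm{OPT}$ with probability $1-o(1)$.*

Nevertheless, a shortlist whose size is independent of $n$ always suffices.

**Theorem 3.** *Let $\mathcal A$ be a streaming algorithm with buffer $m$, and let $\epsilon\in(0,1)$. There is a shortlist algorithm of size at most $(1/\epsilon)^{m+2}$ that satisfies, on every instance,*
$$\mathbb E[v(R)]\ge \mathrm{val}_h(\mathcal A)-2\epsilon\,\mathrm{OPT},\qquad h=n-\lfloor\epsilon n\rfloor .$$
*If $\mathcal A$ is $c$-competitive on a class closed under deleting items, the new algorithm is $(c-3\epsilon)$-competitive on that class.*

Thus, on every such class, buffers and shortlists of size independent of $n$ have the same supremum of competitive ratios.

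Theorem 1 with $\epsilon=1/(8k)$ shows that the size in Theorem 3 must be $2^{\Omega(m^{1/5})}$, already for $\epsilon=1/\mathrm{poly}(m)$. Theorem 2 rules out size $\mathrm{poly}(m,\log n)$ for small constant $\epsilon$.

The lower bounds concern matching a given algorithm on given instances. They do not separate the worst-case ratios over all submodular functions. The conversion is not efficient, and for constant $\epsilon$ we leave a gap between quasi-polynomial and exponential size.

## 2 Preliminaries

We use Hoeffding's inequality: the mean of $r$ independent variables in $[0,c]$ exceeds its expectation by more than $\tau$ with probability at most $\exp(-2r\tau^2/c^2)$.

The next lemma is a form of the sampling lemma of [8].

**Lemma 1.** *If each item of $X$ lies in a random set $R$ with probability at least $p$, then $\mathbb E[v(X\cap R)]\ge p\,v(X)$.*

*Proof.* Let $S=\{y_1,\dots,y_r\}$ attain $v(X)$, and put $\Delta_i=f(\{y_1,\dots,y_i\})-f(\{y_1,\dots,y_{i-1}\})$. Submodularity and optimality give $\Delta_i\ge f(S)-f(S-y_i)\ge0$. Submodularity also gives $f(S\cap R)\ge f(\emptyset)+\sum_{y_i\in R}\Delta_i$. Take expectations. ∎

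**Lemma 2.** *For $r\ge1$ and any family $\mathcal P$ of $r$-element sets, the function*
$$g_{\mathcal P}(S)=\min(|S|,r)-\tfrac12\,\mathbf 1[\,|S|=r,\ S\notin\mathcal P\,]$$
*is monotone and submodular.*

*Proof.* The marginal value of a new item at $S$ is $1$ if $|S|<r-1$. It lies in $[\frac12,1]$ if $|S|=r-1$, lies in $[0,\frac12]$ if $|S|=r$, and is $0$ otherwise. ∎

Both lower bounds use the following input.

**Definition 1 (Record stream).** Fix a finite set $Q$ of *requests* and positive integers $K,\Lambda$.

- A *claim* for a request $r\in Q$ is a pair $w=(r,e)$ with $e\in[K]$.
- A *receipt* for $w$ is a pair $(w,i)$ with $i\in[K]$. We call $i$ its *stamp*.
- A *record* consists of a claim and one of its receipts.

Let $\Omega$ be the set of all claims and receipts. The stream has $n=\Lambda|\Omega|/K=\Lambda|Q|(K+1)$ items, with independent uniform labels from $\Omega$.

Given the multiset of labels, the order is uniform, so this is a distribution over random-order instances. We refer to items by their labels. A set *holds* a record if it contains items with both of its labels.

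To *obtain a record* for $r$, an algorithm waits for a claim for $r$, keeps it, and then waits for a receipt for that claim.

**Lemma 3.** *An algorithm that obtains at most $N$ records one after another, choosing its requests adaptively, finishes within $n/2$ rounds with probability at least $1-4N/\Lambda$.*

*Proof.* Each of the at most $2N$ waits is geometric with mean $|\Omega|/K=n/\Lambda$. Apply Markov's inequality. ∎

A record *closes* in round $t$ if the shortlist holds it after that round but not before. The next lemma says that an algorithm has almost no control over the stamps of its records.

**Lemma 4.** *Consider a shortlist algorithm of size $L$. For each round $t$ and claim $w$, let $\mathrm{Bad}_t(w)$ be a set of at most $\delta K$ stamps, determined by the history before round $t$. With probability at least $1-L\Lambda(\delta+1/K)$, the following holds for all $t$: if a record with claim $w$ and stamp $i$ closes in round $t$, then $w$ was shortlisted earlier and $i\notin\mathrm{Bad}_t(w)$.*

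*Proof.* A violation in round $t$ requires one of two arrivals: the claim of a shortlisted receipt, or a receipt with a bad stamp for a shortlisted claim. There are at most $L(1+\delta K)$ such labels. A union bound over the rounds gives $nL(1+\delta K)/|\Omega|=L\Lambda(\delta+1/K)$. ∎

Our requests will themselves contain stamps. In both applications, $\mathrm{Bad}_t(w)$ includes every stamp occurring anywhere in a label shortlisted before round $t$. The event of Lemma 4 then implies:

> **Freshness.** Once a stamp occurs in a shortlisted label, no record with that stamp closes in a later round. In particular, closed records have distinct stamps.

**Remark 1.** Our streaming algorithms read labels. If only value queries are allowed, add to $f$ a linear function with a generic, negligibly small positive weight for each label. Singleton values then reveal the labels.

## 3 Cardinality Constraints

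In this section we prove Theorem 1. An optimal solution will be a small sample of paths in a large binary tree of records. The stamps decide which paths belong to the sample.

Let $d$ be large, and let $B=2^s$ be the least power of two with $B\ge8d^3$. Set
$$L=2^{d-2},\qquad \Lambda=2^{2d},\qquad \delta=2^{-4d},\qquad K=2^{9d}.$$

An *address* is a binary string $\alpha$ of length at most $d$. It is a *leaf* if its length is $d$. Each leaf is a request. Every other address $\alpha$ has the requests $(\alpha,c_0,c_1)$, for all stamps $c_0,c_1$.

Since $|Q|\le2^{d+1}K^2$, we have $2^d\le n\le2^{30d+2}$. Hence $d=\Theta(\log n)$ and $L\ge n^{1/31}$.

Each stamp $i$ has a *pattern* $\sigma_i:\{0,1\}^s\to\{0,1\}$. Juxtaposition of strings denotes concatenation. We say that $i$ *overestimates* a set $E\subseteq\{0,1\}^{s+1}$ if
$$\frac{|\{j\in\{0,1\}^s:j\sigma_i(j)\in E\}|}{B}>\frac{|E|}{2B}+\frac1{2d}.$$

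**Lemma 5.** *The patterns can be chosen so that each $E$ is overestimated by at most $\delta K/2$ stamps.*

*Proof.* Choose all pattern bits independently and uniformly. By Hoeffding's inequality, a given stamp overestimates $E$ with probability at most $e^{-B/(2d^2)}\le e^{-4d}\le\delta/4$. By a second application, more than $\delta K/2$ stamps do so with probability at most $e^{-K\delta^2/8}=\exp(-2^{d-3})$. There are only $2^{2B}\le2^{32d^3}$ sets $E$, so a union bound finishes the proof. ∎

Fix such patterns.

**Definition 2 (Thread).** Let $\rho$ be a record and $j\in\{0,1\}^s$. If $\rho$ is at a leaf, a *$j$-thread from $\rho$* is $\rho$ alone.

Otherwise, let $\rho$ have request $(\alpha,c_0,c_1)$ and stamp $i$. Write $j\sigma_i(j)=aj'$, where $a$ is a single bit. A $j$-thread from $\rho$ consists of $\rho$ followed by a $j'$-thread from a record with address $\alpha a$ and stamp $c_a$.

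Let $k=2\sum_{\ell=0}^d2^{\min(\ell,s)}=O(d^4)$. Let $\mathcal P$ consist of the $k$-element sets that hold a record $\rho$ at the empty address together with a $j$-thread from $\rho$ for every $j$.

The objective is $f=g_{\mathcal P}$, and the cardinality bound is $k$. Members of $\mathcal P$ have value $k$. All other feasible sets have value at most $k-\frac12$.

### 3.1 Algorithm description

The streaming algorithm calls the following procedure on the empty address and keeps the result.

> **Algorithm 1: Build($\alpha$)**
>
> 1. If $\alpha$ is a leaf, obtain a record for it and return that record.
> 2. Call Build($\alpha0$), then Build($\alpha1$). Let $c_0,c_1$ be the stamps obtained at these two addresses.
> 3. Obtain a record $\rho$ for $(\alpha,c_0,c_1)$.
> 4. Return the union of the $B$ threads from $\rho$. Evict all other items returned in line 2.

By induction, each call returns a $j$-thread for every $j$, so line 4 is possible.

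### 3.2 Analysis of the algorithm and the lower bound

*Proof of Theorem 1(a).* The algorithm obtains one record per address, so it finishes within $n/2$ rounds with probability at least $1-2^{3-d}$, by Lemma 3.

The first $s$ turns of the $j$-thread from the root are the bits of $j$. The threads therefore visit exactly $2^{\min(\ell,s)}$ addresses of length $\ell$. So the output has $k$ items and belongs to $\mathcal P$.

At any time the buffer contains at most $d+1$ returned sets and one further record. Each returned set has at most $2B(d+1)$ items, for a total of $O(d^5)$. ∎

**Proof overview for (b).** A shortlist can hold records at only a quarter of the leaves. We show that each level of the tree raises the fraction of available threads by at most $1/(2d)$.

*Proof of Theorem 1(b).* Consider a shortlist algorithm of size $L$. For a claim $w$ with request $(\alpha,c_0,c_1)$, define $E_t(w)\subseteq\{0,1\}^{s+1}$ as follows. It contains $aj'$ if, before round $t$, the shortlist holds a $j'$-thread from a record with address $\alpha a$ and stamp $c_a$.

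Let $\mathrm{Bad}_t(w)$ contain the at most $3L$ stamps occurring in previously shortlisted labels. If $w$ is not at a leaf, also include the stamps that overestimate $E_t(w)$. By Lemma 5, $|\mathrm{Bad}_t(w)|\le\delta K$. The event of Lemma 4 thus has probability at least $1-2^{-d-1}$. Assume it holds.

For a closed record $\rho$, let $\beta(\rho)$ be the fraction of indices $j$ for which the final shortlist holds a $j$-thread from $\rho$.

Consider two consecutive records on such a thread. The claim of the first contains the stamp of the second, and is shortlisted before the first record closes. By freshness, the second record closes before the first. So when $\rho$ closes, the rest of each of its threads is already held.

Let $\rho$ have request $(\alpha,c_0,c_1)$ and claim $w$, and let it close in round $t$. At most one closed record has address $\alpha a$ and stamp $c_a$. Let $\beta_a$ be its $\beta$-value, or $0$ if there is none. The stamp of $\rho$ does not overestimate $E_t(w)$, so
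$$\beta(\rho)\le\frac{|E_t(w)|}{2B}+\frac1{2d}\le\frac{\beta_0+\beta_1}{2}+\frac1{2d}.$$

Let $\varphi(\alpha)$ be the fraction of leaves in the subtree of $\alpha$ at which some record closes. Induction from the leaves gives, for every closed record $\rho$ at $\alpha$,
$$\beta(\rho)\le\varphi(\alpha)+\frac{d-|\alpha|}{2d}.$$
At the root this is at most $L/2^d+\frac12=\frac34$. Hence $R$ contains no member of $\mathcal P$, and $v(R)\le k-\frac12$. By part (a), $\mathrm{OPT}=k$ with probability $1-n^{-\Omega(1)}$. ∎

## 4 Matroid Constraints

In this section we prove Theorem 2. The previous argument shows only that some threads are broken. For a constant loss, we need records to be missing at almost every level. We therefore make each request list stamps from all lower levels, and we give the levels equal weight in the objective.

Let $d$ be large in terms of $\gamma$, and set
$$b=d^5,\quad q=b^d,\quad K=q^b,\quad L=\lfloor q^{\gamma d-1}\rfloor,\quad \Lambda=q^{3d},\quad \delta=2e^{-2d^3}.$$
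Identify stamps with vectors $i\in[q]^b$.

Addresses are now the nodes of a tree with depths $0,\dots,d-1$. An internal address $\alpha$ has $bq$ children $\alpha(a,u)$, where $a\in[b]$ and $u\in[q]$. The *position* of the address $(a_1,u_1)\cdots(a_\ell,u_\ell)$ is $(a_1,\dots,a_\ell)$.

**Definition 3 (Transcript).** A transcript at a leaf is a stamp. A transcript at an internal address $\alpha$ is a tuple $(i;T_1,\dots,T_b)$, where $i$ is a stamp and $T_a$ is a transcript at $\alpha(a,i_a)$.

A transcript at the root has exactly one sub-transcript at each position. There are three kinds of requests.

- Each leaf is a request. A record for it with stamp $i$ *certifies* the transcript $i$ at that leaf.
- A request at an internal address $\alpha$ consists of $\alpha$ and one transcript for each of its $bq$ children. A record for it with stamp $i$ *certifies* $(i;T_1,\dots,T_b)$, where $T_a$ is the listed transcript at $\alpha(a,i_a)$.
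- A *certificate* consists of a root transcript and, for each position, a record certifying the sub-transcript there. Every certificate is a request, and its claims are called *keys*.

**The matroid.** For each position $p$ there are two parts, the claims at position $p$ and the receipts at position $p$. One more part $X_0$ contains the keys and their receipts. A feasible set has at most one item from each part. The number of parts is $k=1+2\sum_{\ell<d}b^\ell$, so $\sqrt q\le k\le q$.

**The objective.** For a part $X\ne X_0$, let $\mathcal P_X$ consist of the pairs formed by a key and an item of $X$ that belongs to the key's certificate. If $X$ has position $p$, put $\lambda_X=1/(2d\,b^{|p|})$. These weights sum to $1$. Define
$$f(S)=\sum_{X\ne X_0}\lambda_X\,g_{\mathcal P_X}\bigl(S\cap(X\cup X_0)\bigr).$$
By Lemma 2, $f$ is monotone and submodular. On a feasible set, $g_{\mathcal P_X}$ equals $2$ if the set contains a pair from $\mathcal P_X$, and is at most $\frac32$ otherwise.

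**Sizes.** A record in the tree contains at most $q^2$ stamps, and any label contains at most $q^3$. Labels can be written with $q^4$ bits, so $n\le2^{\mathrm{poly}(k)}$. Since $\ln q=5d\ln d$, we have $d=\Theta(\log k/\log\log k)$. Thus $L$ has the size stated in Theorem 2.

### 4.1 Algorithm description

> **Algorithm 2: Build($\alpha$)**
>
> 1. If $\alpha$ is a leaf, obtain a record for it and return that record.
> 2. Call Build on each of the $bq$ children in turn.
> 3. Obtain a record at $\alpha$ whose request lists the transcripts certified at the children. Let $i$ be its stamp.
> 4. Return this record and the sets returned by the children $\alpha(a,i_a)$, $a\in[b]$. Evict the other children's sets.

The call at the root returns a certificate. The algorithm then waits for a key for this certificate.

### 4.2 Analysis of the algorithm and the lower bound

*Proof of Theorem 2(a).* The certificate and its key form a feasible set of value $2$, which is optimal. The buffer holds at most $dbqk+2\le q^3$ items. There are at most $q^{2d}$ requests, so Lemma 3 bounds the failure probability by $4q^{-d}$. ∎

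For part (b), consider a shortlist algorithm of size $L$. Let $z_t(\alpha)$ count the records that have closed by the end of round $t$ at addresses in the subtree of $\alpha$, including $\alpha$. Put
$$\psi(x)=\log_q\bigl(1+(q-1)x\bigr).$$
This function is increasing and concave, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(L)\le\gamma d$. It also satisfies
$$1+\psi(x/q)=\psi(x+1).\tag{1}$$

Let $\mathrm{Bad}_t(w)$ contain all stamps occurring in previously shortlisted labels. There are at most $Lq^3\le\delta K/2$ of them. If $w$ is at an internal address $\alpha$, also include every stamp $i$ that violates
$$\frac1b\sum_{a}\psi\bigl(z_{t-1}(\alpha(a,i_a))\bigr)\le\gamma+\frac1{bq}\sum_{a,u}\psi\bigl(z_{t-1}(\alpha(a,u))\bigr).\tag{2}$$
The coordinates of a uniform stamp are independent. By Hoeffding's inequality, the fraction violating (2) is at most $e^{-2b/d^2}=\delta/2$.

The event of Lemma 4 therefore fails with probability at most $3q^{4d}e^{-2d^3}$. This is $o(1)$ because $q^{4d}=e^{20d^2\ln d}$. Assume the event holds.

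For a transcript $T$, define
$$D_t(T)=\mathbf 1[\text{a record closed by round $t$ certifies }T]+\frac1b\sum_{a}D_t(T_a),$$
omitting the sum at a leaf. This is the expected number of certified levels on a random path down $T$.

**Lemma 6.** *If $T$ is a transcript at $\alpha$, and $\alpha$ has $\ell$ levels below it, then $D_t(T)\le\psi(z_t(\alpha))+\gamma\ell$ for all $t$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ follows from $\psi(1)=1$. If $T$ is not certified by round $t$, apply the induction hypothesis to its children and use the monotonicity of $\psi$.

Otherwise, a record certifying $T=(i;T_1,\dots,T_b)$ closes in some round $t'\le t$. Its claim was shortlisted earlier and contains every stamp of every $T_a$. Freshness gives $D_t(T_a)=D_{t'-1}(T_a)$.

Let $x=z_{t'-1}(\alpha)$. The subtrees of the children are disjoint. By the induction hypothesis, inequality (2) for round $t'$, and concavity,
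$$D_t(T)\le1+\psi\Bigl(\frac{x}{bq}\Bigr)+\gamma+\gamma(\ell-1).$$
By (1), this is at most $\psi(x+1)+\gamma\ell$. Finally, $x+1\le z_t(\alpha)$. ∎

*Proof of Theorem 2(b).* Let $S\subseteq R$ be feasible. If $S$ has no key, then $f(S)\le\frac32$. Otherwise, let $T$ be the root transcript of its key. Lemma 6 gives $D_n(T)\le2\gamma d$.

Consider a position whose sub-transcript is not certified by any closed record. There, $S$ misses at least one of the two items in the key's certificate. So the parts $X$ for which $S$ contains no pair from $\mathcal P_X$ have total weight at least
$$\frac{d-D_n(T)}{2d}\ge\frac12-\gamma .$$
Hence $f(S)\le2-\frac12(\frac12-\gamma)=\frac74+\frac\gamma2$. By part (a), $\mathrm{OPT}=2$ with probability $1-o(1)$. ∎

## 5 General Constraints

In this section we prove Theorem 3. The construction does not use the constraint, so it covers matroids and $p$-matchoids in particular.

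**Proof overview.** We first delay $\mathcal A$ by a random number of rounds. Its buffer may still change in every round, but the law of the buffer now changes very little. We view one round as a flow between buffer states and discard the cycles of this flow. The remaining paths have small total weight, but they may be very long.

We shorten the paths by jumping over stretches of them. A jump may put previously rejected items into a *virtual* buffer. We choose the jumps so that each item of the virtual buffer is on the shortlist with probability at least $1-\epsilon$.

### 5.1 Algorithm description

Let $G=\lfloor\epsilon n\rfloor$, $h=n-G$ and $A_t=\{x_1,\dots,x_t\}$.

**Definition 4 (Delayed run).** Draw $g$ uniformly from $\{0,\dots,G\}$. Ignore the first $g$ items, feed the next $h$ items to $\mathcal A$, and ignore the rest. Let $W_t$ be the buffer after round $t$.

For a set $A$ of $t$ items, let $\nu_A$ and $\nu_A^-$ be the laws of $W_t$ and $W_{t-1}$ given $A_t=A$. Define
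$$\pi_A(S,x,S')=\Pr(W_{t-1}=S,\ x_t=x,\ W_t=S'\mid A_t=A).$$
Given $A_t=A$, the last item is uniform in $A$ and the others are in uniform order. Therefore
$$\pi_A(S,x):=\sum_{S'}\pi_A(S,x,S')=\frac{\nu_{A-x}(S)}{t}.\tag{3}$$
Once $A$ has arrived, these quantities can be computed by simulating $\mathcal A$ on sequences from $A$.

**Lemma 7.** *The total variation distance between $\nu_A$ and $\nu_A^-$ is at most $1/(\epsilon n)$. Moreover, $\mathbb E_{S\sim\nu_U}[v(S)]=\mathrm{val}_h(\mathcal A)$.*

*Proof.* For an integer $r\le t$, feed $\mathcal A$ a uniformly random sequence of $\min(h,\max(0,r))$ distinct items of $A$, with announced length $h$. Let $\mu_r$ be the law of its buffer. Then
$$\nu_A=\frac1{G+1}\sum_{g=0}^G\mu_{t-g},\qquad \nu_A^-=\frac1{G+1}\sum_{g=0}^G\mu_{t-1-g}.$$
The two sums share $G$ terms, and $G+1>\epsilon n$. For $t=n$, every term of the first sum equals $\mu_h$. ∎

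View $\pi_A$ as a flow on subsets of $A$, in which $(S,x,S')$ is an arc from $S$ to $S'$ labelled $x$. Every arc with positive flow has $S'\subseteq S+x$. The outflow of $S$ is $\nu_A^-(S)$ and its inflow is $\nu_A(S)$.

Decompose the flow into cycles and simple paths from vertices with excess outflow to vertices with excess inflow. Discard the cycles. We obtain paths $P$ with weights $\lambda_P$, whose total on each arc is at most its flow, such that
$$\sum_P\lambda_P\bigl(\mathbf 1_{\mathrm{end}(P)}-\mathbf 1_{\mathrm{start}(P)}\bigr)=\nu_A-\nu_A^-,\qquad \sum_P\lambda_P\le\frac1{\epsilon n}.\tag{4}$$

The decomposition must depend only on $A$, and not on its arrival order. We break ties using independent random priorities assigned to the items, and condition on these priorities throughout.

**Definition 5 (Jumps).** Consider a path
$$P:\quad S_0\xrightarrow{u_1}S_1\xrightarrow{u_2}\cdots\xrightarrow{u_\ell}S_\ell .$$
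The *birth* of $y\in S_i$ is the least $j$ such that $y\in S_j\cap\dots\cap S_i$. If this $j$ is positive, then $y=u_j$.

Start with $i=\ell$ and repeat the following while $i>0$.

1. For each item of $S_i$ with positive birth, toss a fresh coin that shows heads with probability $1-\epsilon$.
2. If some coin shows heads, let $j$ be the largest birth among the items with heads. Emit a *paid jump* with source $(S_{j-1},u_j)$ and target $S_i$. Set $i\leftarrow j-1$.
3. Otherwise, emit a *free jump* with source $(S_0,u_1)$ and target $S_i$. Set $i\leftarrow0$.

A jump $J$ is identified by its path, its two indices and its type. Its weight is $\omega(J)=\lambda_P\Pr(J\text{ is emitted})$.

The jumps emitted in one execution form a chain from $S_0$ to $S_\ell$, and they start at distinct arcs of $P$. Consequently,
$$\sum_{J\text{ with source }(S,x)}\omega(J)\le\pi_A(S,x).\tag{5}$$

> **Algorithm 3: Shortlist from a streaming algorithm**
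>
> 1. Initialize the virtual buffer $V\leftarrow\emptyset$ and the shortlist $R\leftarrow\emptyset$.
> 2. In each round $t$, compute the jumps for $A=A_t$ and perform lines 3 and 4.
> 3. Choose at most one jump with source $(V,x_t)$, taking $J$ with probability $\omega(J)/\pi_A(V,x_t)$.
> 4. If a jump is chosen, set $V$ to its target. If the jump is paid, also add $x_t$ to $R$.

By (5), the probabilities in line 3 sum to at most $1$.

### 5.2 Analysis of the algorithm

Let $V_t$ and $R_t$ denote the two sets after round $t$.

**Lemma 8.** *For every $t$, every set $A$ of $t$ items, every $S\subseteq A$ and every $y\in S$:*

*(i) $\Pr(V_t=S\mid A_t=A)=\nu_A(S)$.*

*(ii) $\Pr(V_t=S,\ y\notin R_t\mid A_t=A)\le\epsilon\,\nu_A(S)$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Condition on $A_t=A$.

Given $A_{t-1}$, the next item is independent of $(V_{t-1},R_{t-1})$. By (i) for round $t-1$ and (3), the pair $(V_{t-1},x_t)$ has law $\pi_A(\cdot,\cdot)$. So line 3 is almost surely well defined, and each jump $J$ is made with probability exactly $\omega(J)$.

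Line 3 uses fresh randomness, so (ii) for round $t-1$ also gives:

> $(*)$ Given $V_{t-1}$, $x_t$ and the choice in line 3, each item of $V_{t-1}$ is missing from $R_{t-1}$ with probability at most $\epsilon$.

For (i), the jumps of a path $P$ always form a chain from its start to its end. Their net effect on the law of $V$ is therefore $\lambda_P(\mathbf 1_{\mathrm{end}(P)}-\mathbf 1_{\mathrm{start}(P)})$. By (4), the law changes from $\nu_A^-$ to $\nu_A$.

For (ii), we split the event $V_t=S$ into cases and show that, given each case, $y\notin R_t$ has probability at most $\epsilon$. If no jump is made, this is $(*)$.

Otherwise, condition on the path $P$ of the jump and on its target index $i$, where $S_i=S$. The coins tossed at $i$ are independent of whether the procedure reaches $i$. So the jump is distributed as the outcome of these coins. Let $j_y$ be the birth of $y\in S_i$.

- If $j_y=0$, the source set contains $y$ for every outcome, and $(*)$ applies.
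- If $j_y>0$ and an item with larger birth shows heads, the source set is $S_{j-1}$ with $j_y\le j-1<i$. It contains $y$, and $(*)$ applies.
- If $j_y>0$ and no item with larger birth shows heads, the coin of $y$ shows heads with probability $1-\epsilon$. The jump is then paid and $x_t=u_{j_y}=y$, so $y$ is shortlisted. ∎

**Lemma 9.** $\mathbb E|R_n|\le(1/\epsilon)^{m+1}$.

*Proof.* Each iteration in Definition 5 tosses at most $m$ coins, so it is the last iteration with probability at least $\epsilon^m$. A path therefore emits at most $\epsilon^{-m}$ jumps in expectation, whatever its length. By (4), a jump is made in any given round with probability at most $\epsilon^{-m}/(\epsilon n)$. Sum over the $n$ rounds. ∎

*Proof of Theorem 3.* By Lemma 8, $V_n$ has law $\nu_U$. Given $V_n$, each of its items lies in $R_n$ with probability at least $1-\epsilon$. Lemmas 1 and 7 give
$$\mathbb E[v(R_n)]\ge(1-\epsilon)\,\mathrm{val}_h(\mathcal A)\ge\mathrm{val}_h(\mathcal A)-\epsilon\,\mathrm{OPT}.$$

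Now stop adding items whenever the size would exceed $(1/\epsilon)^{m+2}$. By Lemma 9 and Markov's inequality, this changes the shortlist with probability at most $\epsilon$. It costs at most another $\epsilon\,\mathrm{OPT}$, which proves the first statement.

If $\mathcal A$ is $c$-competitive on a class closed under deleting items, Lemma 1 gives
$$\mathrm{val}_h(\mathcal A)\ge c\,\mathbb E[v(A_h)]\ge c(1-\epsilon)\mathrm{OPT}.$$
The second statement follows. ∎

**Remark 2.** The usual streaming model allows queries only on the buffer and the current item. The algorithms of Sections 3 and 4 obey this restriction, and Theorem 3 still applies. Under it, however, there is no converse conversion with a buffer independent of $n$.

To see this, use the coverage instance of [11, 13] in idealized form. Choose a uniformly random $k$-set $O$ and let
$$f(S)=1-\Bigl(1-\frac{|S\cap O|}{k}\Bigr)\Bigl(1-\frac1k\Bigr)^{|S\setminus O|}.$$
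One query recognizes a pair from $O$. A shortlist algorithm can therefore collect all but the first item of $O$ and obtain value $1-1/k$.

A restricted streaming algorithm learns nothing until two items of $O$ are available together. At most $nm$ pairs are ever available, so its value is at most $1-(1-1/k)^k+mk^2/n$. Together with Theorem 2, this shows that each model can beat the other by a constant factor, even against a superpolynomially larger size.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.

[3] S. Agrawal, M. Shadravan, C. Stein. Submodular secretary problem with shortlists. ITCS 2019.

[4] M. Bateni, M. Hajiaghayi, M. Zadimoghaddam. Submodular secretary problem and extensions. ACM Transactions on Algorithms, 2013.

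[5] N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

[6] B. Cohen, K. Pietrzak. Simple proofs of sequential work. EUROCRYPT 2018.

[7] N. Döttling, R. W. F. Lai, G. Malavolta. Incremental proofs of sequential work. EUROCRYPT 2019.

[8] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM Journal on Computing, 2011.

[9] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. WINE 2010.

[10] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA 2013.

[11] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS 2021.

[12] M. Mahmoody, T. Moran, S. Vadhan. Publicly verifiable proofs of sequential work. ITCS 2013.

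[13] A. McGregor, H. T. Vu. Better streaming algorithms for the maximum coverage problem. Theory of Computing Systems, 2019.

[14] M. Shadravan. Improved submodular secretary problem with shortlists. arXiv:2010.01901, 2020.
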